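\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Common Contracts over Several Periods:\\ Tight Bounds under Increasing Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A principal offers one common contract to heterogeneous agents whose actions she observes. Xiao, Wang, Chen, Tang and Yang showed that a dynamic program finds the optimal contract when the costs obey increasing differences. We ask what happens when the same job is done for $T$ periods, with unchanged costs and no discounting, and the principal commits to one payment for the whole period of work. All our main results assume increasing differences. We first show that the problem becomes strongly NP-complete for every fixed $T\ge2$. We then determine how much the principal can gain over repeating the optimal one-period contract. With $N$ types of agents, the largest possible ratio is $\Theta(N^{1-1/T}/\min\{T,\log 2N\})$, with absolute constants, and for $T=2$ it is $\sqrt{N/6}$ up to an additive error of $3/2$. With $n$ agents, it is $\Theta((\log n)^{1-1/T})$ for fixed $T$. The case $T=\infty$ gives the tight ratio between randomized and deterministic contracts, which is $\Theta(N/\log N)$ for $N$ types and $\Theta(\log n/\log\log n)$ for $n$ agents. Finally, we extend the bounds for finite $T$ to real number actions.
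\end{abstract}

\section{Introduction}
In a principal-agent problem, one party benefits from work that is costly to another, and she uses payments to steer that work. When many agents do the same job, fairness often requires her to offer all of them the same terms. A payment that attracts a weak agent is then also available to the strong ones, who keep the difference in cost.

Xiao, Wang, Chen, Tang and Yang \cite{xiao} studied the computation of such a common contract. They proved that the problem is strongly NP-complete in general, and solved it by dynamic programming when the costs obey \emph{increasing differences}. This is the discrete form of the single-crossing condition of screening theory: the advantage of a stronger agent grows with the level of the action.

Their example is a firm with a sales force. Such a firm makes one more decision, which their model leaves out. It can compute the bonus every month, or it can wait and pay one bonus for the record of a whole quarter. The quarterly contract is still deterministic and still the same for everybody. If nothing is random and every month is like the last, waiting seems to be useless. There is no noise to average out, and an agent has no more private information in three months than in one.

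In this paper, we ask how much the length of the pay period matters under increasing differences. It turns out that two periods already make the problem hard, and can multiply the payoff by an unbounded factor. In one period the actions form a single ladder, on which stronger agents stand higher. In two periods the principal can also separate an agent who prefers steady work from one who prefers a busy month and a quiet one. We show that the value of this option is governed by a packing problem, and we solve that problem up to constants.

\subsection{Our Contribution}
Let $\OPT_T$ be the optimal payoff per period of a common contract over $T$ periods, and let $\OPT_\infty$ be the optimal payoff when the principal may offer lotteries over actions. For costs that obey increasing differences, we prove the following.
\begin{enumerate}
\item Deciding whether $\OPT_T$ reaches a given number is strongly NP-complete for every fixed $T\ge2$ (Theorem~\ref{thm:hard}). In contrast, $\OPT_1$ and $\OPT_\infty$ can both be computed in polynomial time.
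\item For $2\le T\le\infty$, the supremum of $\OPT_T/\OPT_1$ over instances with $N$ types of agents is, up to absolute constants,
\[
\gamma_T(N)=\frac{N^{1-1/T}}{\min\{T,\log_2 (2N)\}}.
\]
Over instances with $n$ agents, the same formula holds with $N=1+\lfloor\log_2n\rfloor$ (Theorem~\ref{thm:main}). The number of actions is unrestricted in both statements.
\item For two periods and $N$ types, the supremum lies between $\sqrt{N/6}-1$ and $\sqrt{N/6}+3/2$ (Theorem~\ref{thm:two}).
\item For finite $T$, the same bounds hold when an action is a reward in $[0,1]$, even if the payment may depend only on the total reward (Theorem~\ref{thm:real}).
\end{enumerate}
The main step of the upper bounds is to use the table of the one-period dynamic program as a system of coordinates. It maps the choices made under any longer contract to points of a cube, and the contract can be profitable only if these points are far apart.

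\subsection{Other Related Works}
The one-period problem is equivalent to unit-demand envy-free pricing with unlimited supply. Guruswami et al.\ prove hardness and a logarithmic approximation for that problem \cite{guruswami}, and G\"unl\"uk gives a dynamic program under a Monge condition \cite{gunluk}. The approximation arguments of \cite{guruswami,xiao} compare with the total surplus, so they imply $\OPT_T=O(\log n)\OPT_1$. This and the trivial factor $N$ are the best earlier upper bounds that we know for our question.

Baron and Besanko show that, in their regulation model with commitment and a constant type, it is optimal to repeat the static contract \cite{baron}. The usual explanation is that a long contract can be imitated by a static lottery, so the conclusion applies whenever lotteries are useless. Strausz shows that lotteries are useless when the optimal deterministic mechanism has no bunching, and that they can help otherwise \cite{strausz}. These works ask whether there is a gain, while we determine its largest size. Saig, Talgam-Cohen and Tolkowsky study the bundling of tasks in a different model, where the actions are hidden \cite{saig}.

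For several goods, Briest et al.\ \cite{briest} and Hart and Nisan \cite{hart} show that lotteries can beat deterministic prices by an unbounded factor. With two goods and $N$ menu entries, Hart and Nisan obtain a factor $\Omega(N^{1/7})$. Our lower bounds use the idea from these papers of placing types on geometrically growing scales, each type preferring its own option to all earlier ones. An unbounded ratio for $T=\infty$ is to be expected from their work. Our contribution is the tight rate, its dependence on $T$, and the upper bounds.

We also borrow several tools. Labeling points by the best monotone chain that ends there is Seidenberg's proof of the Erd\H{o}s--Szekeres theorem \cite{seidenberg}; see Tidor, Wang and Yang for a weighted form of that theorem \cite{tidor}. Removing wasteful actions while keeping only the downward incentive constraints follows F.~Yang \cite{yang}. We use the standard counting argument for the metric entropy of monotone functions, the greedy Gilbert--Varshamov construction, and the classical lattice packing of triangles with density $2/3$.

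\section{Problem Description}
There are $n$ agents and actions $0,1,\ldots,m$. The agents are divided into $N$ \emph{types}, and $f_i\ge1$ of them have type $i$. We write $Q_i=f_i+\cdots+f_N$. Action $j$ gives the principal a reward $\rho_j\ge0$ and costs $c_{i,j}\ge0$ to an agent of type $i$, where $\rho_0=c_{i,0}=0$. We mostly work with the \emph{surplus}
\[
v_i(j)=\rho_j-c_{i,j}.
\]
Every real array with $v_i(0)=0$ arises in this way, by taking the rewards large enough.

\begin{definition}
The costs obey \emph{increasing differences} if the types and the nonzero actions can be numbered so that $v_i(j)-v_k(j)$ is nondecreasing in $j\in\{0,\ldots,m\}$ whenever $k<i$. We always use such a numbering.
\end{definition}

A \emph{schedule} $S$ is a sequence of $T$ actions. For a function $h$ on the actions, $h(S)$ denotes its average along $S$. A \emph{$T$-period contract} specifies a payment $t(S)\ge0$ per period for each schedule. An agent of type $i$ picks a schedule that maximizes $t(S)-c_i(S)$, and the principal keeps the \emph{margin} $p=\rho(S)-t(S)$. The agent's utility is thus $v_i(S)-p$. As in \cite{xiao}, ties go to the larger margin. The payoff is the sum of the margins, and $\OPT_T$ is its maximum. The problem of \cite{xiao} is the case $T=1$.

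\begin{example}
Two actions have rewards $6$ and $10$. Three agents have costs $(4,7)$, $(3,6)$ and $(1,2)$, which obey increasing differences. Paying $7$ for action $2$ gives a payoff of $9$, and Lemma~\ref{lem:dp} below shows that this is optimal for one period. Over two periods, pay a total of $7$ for the schedule $(0,2)$, $7$ for $(1,1)$, $9$ for $(2,2)$, and nothing otherwise. The three agents pick these three schedules, in this order. The principal keeps $3+5+11=19$, which is more than $2\cdot9$.
\end{example}

Let $S_0$ be the all-zero schedule and let $p_0=0$. We call a family $(S_i,p_i)_{i=1}^N$ \emph{feasible} if
\begin{equation}\label{eq:ic}
v_i(S_i)-p_i\ge v_i(S_k)-p_k\qquad(1\le i\le N,\ 0\le k\le N).
\end{equation}

\begin{lemma}\label{lem:menu}
$\OPT_T$ is the maximum of $\sum_if_ip_i$ over feasible families. It is attained by a family with all $p_i\ge0$.
\end{lemma}
\begin{proof}
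The choices made under any contract form a feasible family. Conversely, given a feasible family, pay $\rho(S_i)-p_i\ge c_i(S_i)\ge0$ for $S_i$, and pay nothing for other schedules. This is well defined, since $S_i=S_k$ forces $p_i=p_k$ for $i,k\ge1$. Then $S_i$ is a best response of type $i$, and tie-breaking can only raise the payoff. For the last claim, delete the pairs with negative margins, and let their owners choose again among the other pairs, including $(S_0,p_0)$.
\end{proof}

We define $\OPT_\infty$ by the same maximum, where each $S_i$ is now a probability distribution on the actions and $h(S)$ is an expectation. This is a linear program of polynomial size. Clearly $\OPT_1\le\OPT_T\le\OPT_\infty$.

The definition of increasing differences in \cite{xiao} requires strict inequalities between all agents. The next lemma shows that the distinction does not matter. It uses the discounting argument attributed to Nisan in \cite{balcan}.

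\begin{lemma}\label{lem:perturb}
If every surplus of every agent changes by at most $\eta$, then for any $0<\delta<1$ the new optimum is at least $(1-\delta)(\OPT_T-2n\eta/\delta)$. In particular, $\OPT_T$ is continuous in the surpluses.
\end{lemma}
\begin{proof}
Multiply the margins of an optimal family by $1-\delta$ and let the agents choose again. Suppose that an agent with old surplus $v$ and new surplus $v'$ moves from $(S,p)$ to $(S',(1-\delta)p')$. Adding
\[
v(S)-p\ge v(S')-p'\quad\text{and}\quad v'(S')-(1-\delta)p'\ge v'(S)-(1-\delta)p
\]
gives $p'\ge p-2\eta/\delta$.
\end{proof}

Adding a small positive multiple of $aj$ to the surplus of the $a$-th agent for the $j$-th action makes all inequalities strict. If $a$ is instead the index of the type, the types are preserved and the inequalities between them become strict.

\section{Hardness}
We show that two periods are enough to hide an arbitrary one-period instance inside an instance with increasing differences. Two extra types force the remaining agents to use schedules of one fixed average level. Among such schedules, increasing differences no longer restricts their preferences.

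\begin{theorem}\label{thm:hard}
For every fixed integer $T\ge2$, deciding whether $\OPT_T$ is at least a given number is strongly NP-complete, even if the costs obey increasing differences strictly.
\end{theorem}
\begin{proof}
Once the schedules are guessed, the best margins solve a linear program, so the problem is in NP.

We reduce from the one-period problem with arbitrary costs, which is strongly NP-complete \cite{xiao,guruswami}. Take an instance with $n$ agents, $m$ nonzero actions, integer surpluses $u_i(j)\le W$, where $W\ge1$, and optimum $U$. With nonnegative margins, replacing a negative surplus by $0$ does not change the margin obtained from any agent. So we may assume $u_i(j)\ge0$. The number $U$ is an integer, because for fixed actions \eqref{eq:ic} is a system of difference constraints with integer data. Set
\[
z=2Tm,\quad Z=z+2m,\quad K=2TW,\quad E=K(nZ+1),\quad M=2nTE.
\]
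The new instance is as follows.
\begin{itemize}
\item Actions are identified with integer \emph{levels} $x\in[0,Z]$ and ordered by level.
\begin{itemize}
\item There are the levels $0$ and $z$.
\item For each $1\le j\le m$, there are the levels $\texttt{low}_j=z-(T-1)(m+j)$ and $\texttt{high}_j=z+m+j$.
\end{itemize}
\item Agents are of three kinds.
\begin{itemize}
\item There are $6n$ weak agents with surplus $v_{\rm w}(x)=M\min\{x,z\}$.
\item For each $1\le i\le n$, there is one middle agent with surplus $v_i(x)=(2M+Ki)x+\omega_i(x)$. Here $\omega_i(\texttt{low}_j)=Tu_i(j)$, and $\omega_i$ is $0$ at all other levels.
\item There are $n$ strong agents with surplus $v_{\rm s}(x)=6Mx$.
\end{itemize}
\end{itemize}
Since $0\le\omega_i\le K/2$ and distinct levels differ by at least $1$, the functions $v_1-v_{\rm w}$, $v_{i+1}-v_i$ and $v_{\rm s}-v_n$ are nondecreasing. Thus the costs obey increasing differences. Note also that $0\le v_i(x)-2Mx\le E$.

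Call a schedule \emph{balanced} if its average level is $z$. A balanced schedule does not use level $0$, since $(T-1)Z<Tz$. It has a low action in at most one period, since $2(T-1)(m+1)>2m(T-2)$. If it has none, then it is the constant schedule $D_0=(z,\ldots,z)$. Give a balanced schedule the \emph{label} $j$ if it contains $\texttt{low}_j$, and give $D_0$ the label $0$. Then
\begin{equation}\label{eq:balanced}
v_i(S)=(2M+Ki)z+u_i(j)\quad\text{if $S$ is balanced with label $j$.}
\end{equation}
Each label $j\ge1$ occurs: let $D_j$ use $\texttt{low}_j$ once and $\texttt{high}_j$ in the other periods. We claim that
\[
\OPT_T=C+U,\qquad\text{where } C=8nMz+6nM(Z-z).
\]

Let $(j_i,\pi_i)$ be an optimal family of the original instance with all $\pi_i\ge0$. Give the weak agents $(D_0,Mz)$, and give middle agent $i$ the pair $(D_{j_i},Mz+\pi_i)$. Give the strong agents $(Z,\ldots,Z)$ with margin $Mz+6M(Z-z)$. A weak agent has utility $0$ from her own pair and at most $0$ from the others. A strong agent has $5Mz$ from her own pair and at most $5Mz$ from the others. By \eqref{eq:balanced}, a middle agent likes her own pair at least as much as every other balanced pair. She prefers $(D_0,Mz)$ both to the zero pair and to the pair of the strong agents. So the family is feasible, and $\OPT_T\ge C+U$.

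Conversely, take an optimal family of the new instance. Let $\mu$ be the average level of $S_{\rm w}$, let $\mu+\Delta_i$ be that of $S_i$, and let $\sigma$ be the average of $|x-z|$ along $S_{\rm w}$. By \eqref{eq:ic},
\begin{align*}
p_{\rm w}&\le v_{\rm w}(S_{\rm w}),& p_i&\le p_{\rm w}+2M\Delta_i+E,\\
p_{\rm s}&\le p_{\rm w}+6M(Z-\mu),& p_{\rm s}&\le p_i+6M(Z-\mu-\Delta_i).
\end{align*}
Using the third inequality when $\Delta_i\le0$ and the fourth otherwise, we get
\[
p_i+p_{\rm s}\le 2p_{\rm w}+6M(Z-\mu)-2M|\Delta_i|+2E.
\]
Moreover, $8\min\{x,z\}-6x\le2z-2|x-z|$ for every $x$. Hence
\[
\OPT_T=\sum_{i=1}^n(6p_{\rm w}+p_i+p_{\rm s})\le C+2nE-2M\sum_{i=1}^n(\sigma+|\Delta_i|).
\]
The numbers $\sigma$ and $\Delta_i$ are multiples of $1/T$, while $2M/T>2nE$ and $\OPT_T\ge C$. So they all vanish. This means that $S_{\rm w}=D_0$ and that each $S_i$ is balanced, say with label $j_i$. By \eqref{eq:balanced}, the family $(j_i,p_i-p_{\rm w})$ is feasible in the original instance, so $\sum_i(p_i-p_{\rm w})\le U$. Together with $p_{\rm w}\le Mz$ and $p_{\rm s}\le Mz+6M(Z-z)$, this gives $\OPT_T\le C+U$.

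All numbers are polynomially bounded. By Lemma~\ref{lem:perturb}, a perturbation of inverse polynomial size makes the differences strictly increasing and changes the optimum by less than $1/3$. For an integer $r$, we then have $U\ge r$ if and only if the new optimum is at least $C+r-1/2$. Scaling by a polynomial factor makes the data integral.
\end{proof}

\section{Increasing Differences}
In this section, we determine how much is lost by repeating the optimal one-period contract. Consider the instances that obey increasing differences and have $\OPT_1>0$. Let $\Gamma_T(N)$ be the supremum of $\OPT_T/\OPT_1$ over those with at most $N$ types, and let $G_T(n)$ be the supremum over those with at most $n$ agents.

We start from the formula behind the dynamic program of \cite{xiao}, with its terms regrouped.

\begin{lemma}[\cite{xiao}]\label{lem:dp}
Under increasing differences,
\[
\OPT_1=\max_{0=j_0\le j_1\le\cdots\le j_N}\ \sum_{i=1}^NQ_i\bigl(v_i(j_i)-v_i(j_{i-1})\bigr).
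\]
\end{lemma}
\begin{proof}
Note that $\sum_if_ip_i=\sum_iQ_i(p_i-p_{i-1})$. Given a nondecreasing sequence of actions, define margins by $p_i-p_{i-1}=v_i(j_i)-v_i(j_{i-1})$. Moving from pair $k-1$ to pair $k$ changes the utility of type $i$ by $(v_i-v_k)(j_k)-(v_i-v_k)(j_{k-1})$. This is nonnegative for $k\le i$ and nonpositive for $k>i$, so the family is feasible.

For the converse, Lemma~\ref{lem:perturb} lets us assume that the differences between types increase strictly. Adding the two constraints between types $i-1$ and $i$ then shows that $j_{i-1}\le j_i$ in every feasible family. Also, \eqref{eq:ic} gives $p_i-p_{i-1}\le v_i(j_i)-v_i(j_{i-1})$.
\end{proof}

In particular, $Q_iv_i(j)\le\OPT_1$. So if $\OPT_1=0$, then no surplus is positive and $\OPT_T=0$ as well.

\subsection{The Upper Bound}
Let $\mathcal M_\infty$ be the set of nondecreasing functions $y:(0,1]\to[0,1]$. Let $\mathcal M_T$ consist of those that are constant on each interval $((s-1)/T,s/T]$. We write $a^+=\max\{a,0\}$.

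\begin{definition}
Let $y_1,\ldots,y_N\in\mathcal M_T$ and $y_0=0$. The \emph{gaps} of this sequence are
\[
g_i=\min_{0\le k<i}\int_0^1\bigl(y_i(\theta)-y_k(\theta)\bigr)^+d\theta\qquad(1\le i\le N).
\]
Let $P_T(N)$ be the supremum of $g_1+\cdots+g_N$ over all such sequences.
\end{definition}

The function $P_T$ is nondecreasing, and it makes no reference to costs or payments.

\begin{lemma}\label{lem:embed}
For $1\le T\le\infty$, we have $\Gamma_T(N)\le P_T(N)$ and $G_T(n)\le1+4P_T(1+\lfloor\log_2n\rfloor)$.
\end{lemma}
\begin{proof}
Scale the instance so that $\OPT_1=1$, and take an optimal family $(S_i,p_i)$. Only the frequencies of the actions matter in \eqref{eq:ic}. So we sort each schedule or lottery and regard it as a nondecreasing function $S_i:(0,1]\to\{0,\ldots,m\}$.

We first remove wasteful actions. Call $j$ a \emph{record} of type $i$ if $v_i(j)\ge v_i(j')$ for all $j'\le j$. By increasing differences, a record of one type is a record of every higher type. Let $\bar S_i(\theta)$ be the smallest maximizer of $v_i$ on $\{0,\ldots,S_i(\theta)\}$. It is a record of type $i$, and it is nondecreasing in $\theta$. Put
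\[
\bar p_i=p_i+v_i(\bar S_i)-v_i(S_i)\ge p_i,\qquad(\bar S_0,\bar p_0)=(S_0,0).
\]
Each type has the same utility from its own pair as before. For $1\le k<i$, the utility of type $i$ from pair $k$ changes by $(v_i-v_k)(\bar S_k)-(v_i-v_k)(S_k)$, which is at most $0$. Hence
\begin{equation}\label{eq:down}
\bar p_i-\bar p_k\le v_i(\bar S_i)-v_i(\bar S_k)\qquad(0\le k<i).
\end{equation}

Next we introduce the coordinates. Let $Y_0(0)=0$, and for $i\ge1$ let
\[
Y_i(j)=\max_{0=j_0\le\cdots\le j_i=j}\ \sum_{l=1}^iQ_l\bigl(v_l(j_l)-v_l(j_{l-1})\bigr).
\]
Extending a sequence by repeating its last action shows that $Y_i(j)\le\OPT_1=1$. Moreover,
\begin{equation}\label{eq:table}
Y_i(j)\ge Y_k(j')+Q_i\bigl(v_i(j)-v_i(j')\bigr)\qquad(k\le i,\ j'\le j),
\end{equation}
where $j'=0$ if $k=0$. Indeed, if $k<i$, we extend an optimal sequence for $Y_k(j')$ by repeating $j'$ and then moving to $j$ at position $i$. If $k=i$, we replace its last action by $j$. Since $Y_i(0)=0$, the case $k=i$ shows that $Y_i$ is nonnegative and nondecreasing on the records of type $i$. Therefore
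\[
y_i(\theta)=Y_i(\bar S_i(\theta))
\]
defines a member of $\mathcal M_T$, and $y_0=0$.

Fix $k<i$ and $\theta$, and write $j=\bar S_i(\theta)$ and $j'=\bar S_k(\theta)$. We claim that
\[
Q_i\bigl(v_i(j)-v_i(j')\bigr)\le\bigl(y_i(\theta)-y_k(\theta)\bigr)^+.
\]
If $j'\le j$, this follows from \eqref{eq:table}. If $j'>j$, the left side is at most $0$, because $j'$ is a record of type $k$ and hence of type $i$. Integrating and using \eqref{eq:down}, we obtain
\begin{equation}\label{eq:key}
Q_i(\bar p_i-\bar p_k)\le\int_0^1(y_i-y_k)^+\qquad(0\le k<i).
\end{equation}

Let $p_i^*=\max_{0\le k\le i}\bar p_k$. Either $p_i^*=p_{i-1}^*$, or $p_i^*-p_{i-1}^*\le\bar p_i-\bar p_k$ for all $k<i$. In both cases $Q_i(p_i^*-p_{i-1}^*)\le g_i$. So
\[
\OPT_T\le\sum_if_ip_i^*=\sum_iQ_i(p_i^*-p_{i-1}^*)\le P_T(N).
\]

For the second bound, let $i_1$ be the first index with $\bar p_{i_1}\ge1/n$. If there is none, then $\OPT_T\le1$. Let $i_{s+1}$ be the first index after $i_s$ with $\bar p_{i_{s+1}}\ge2\bar p_{i_s}$, as long as one exists. By \eqref{eq:key} with $k=0$, every $\bar p_i$ is at most $1$, so at most $1+\lfloor\log_2n\rfloor$ indices are chosen. The types before $i_1$ contribute at most $1$ to $\sum_if_i\bar p_i$. The types from $i_s$ up to, but not including, the next chosen index (or up to the end) contribute at most $2Q_{i_s}\bar p_{i_s}$. By \eqref{eq:key}, the $s$-th gap of the subsequence $y_{i_1},y_{i_2},\ldots$ is at least $Q_{i_s}\bar p_{i_s}/2$. Summing over $s$ completes the proof.
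\end{proof}

\begin{lemma}\label{lem:count}
For $2\le T\le\infty$, we have $P_T(N)=O(\gamma_T(N))$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $g_{(\ell)}$ be the $\ell$-th largest gap of a sequence. Suppose that $\mathcal M_T$ is divided into at most $\ell$ classes, and that $\int(y-y')^+\le\varepsilon$ for any two members of a class. A gap above $\varepsilon$ can occur only when the sequence enters a class for the first time, and $y_0$ occupies one class. So $g_{(\ell)}\le\varepsilon$. We use two such divisions. In both, $[0,1]$ is cut into $q$ cells of length $1/q$.

First, classify $y$ by the cells of $y(1/q),y(2/q),\ldots,y(1)$. By monotonicity there are at most $\binom{2q-1}{q}\le4^q$ classes. Let $y$ and $y'$ be in the same class, and put $y'(0)=0$. On the interval $((s-1)/q,s/q]$ we have
\[
(y-y')^+\le\frac1q+y'\Bigl(\frac sq\Bigr)-y'\Bigl(\frac{s-1}q\Bigr),
\]
so $\int(y-y')^+\le2/q$. Take $q=\lfloor\log_4\ell\rfloor$ if $\ell\ge4$, and use $g_{(\ell)}\le1$ otherwise. This gives $g_{(\ell)}=O(1/\log(2\ell))$, and hence
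\begin{equation}\label{eq:entropy}
\sum_{\ell\le L}g_{(\ell)}=O\bigl(L/\log(2L)\bigr)\qquad(1\le L\le N).
\end{equation}
Let $L_0=(2e)^T$. If $N\le L_0$, which includes the case $T=\infty$, then $N\le2eN^{1-1/T}$ and \eqref{eq:entropy} proves the lemma.

Now let $N>L_0$. Classify $y$ by the cells of its $T$ values, so that $\varepsilon=1/q$. For $\ell>L_0$, take $q=\lfloor T\ell^{1/T}/(2e)\rfloor\ge T$. The number of classes is at most $\binom{T+q}{T}\le(2eq/T)^T\le\ell$. So $g_{(\ell)}\le4e\,\ell^{-1/T}/T$. Since $T\ge2$, these gaps add up to at most $8eN^{1-1/T}/T$. By \eqref{eq:entropy}, the gaps with $\ell\le L_0$ add up to $O(L_0/T)$, and $L_0=2eL_0^{1-1/T}\le2eN^{1-1/T}$.
\end{proof}

\subsection{The Lower Bound}
In our constructions, the actions are finitely many numbers in $[0,1]$ in their natural order, with $0$ as the zero action. The \emph{mean} of a schedule is the average of its actions. The next lemma adapts the scaling idea of \cite{briest,hart} so that increasing differences holds while the scales grow only by a constant factor.

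\begin{lemma}\label{lem:build}
Let $h_1,\ldots,h_N$ be nondecreasing $1$-Lipschitz functions on $[0,1]$ with $h_i(0)=0$. Let $S_1,\ldots,S_N$ be schedules (finitely supported lotteries if $T=\infty$) with nondecreasing means, such that
\[
h_i(S_i)-h_i(S_k)\ge g>0\qquad(0\le k<i\le N).
\]
Then $\Gamma_T(N)\ge Ng$ and $G_T(2^{N-1})\ge Ng/4$.
\end{lemma}
\begin{proof}
Fix an integer $B\ge2$ and put $\beta=1-1/B$. Choose the multiplicities so that $Q_i=B^{N-i}$. There are $B^{N-1}$ agents, and $f_i\ge\beta Q_i$. The actions are those used by $S_0,\ldots,S_N$, and
\[
v_i(x)=\frac{x/B+\beta h_i(x)}{Q_i}.
\]
The difference quotients of $v_i$ lie in $[1/(BQ_i),1/Q_i]$, and those of $v_{i+1}$ are at least $1/Q_i$. So the costs obey increasing differences. Each $Q_iv_i$ is $1$-Lipschitz, so Lemma~\ref{lem:dp} gives $\OPT_1\le1$.

Offer $S_i$ with margin $p_i=\beta g/Q_i$, and let each type choose its favorite pair. For $k<i$, the assumptions give $v_i(S_i)-p_i\ge v_i(S_k)\ge v_i(S_k)-p_k$. As the margins increase with the index, type $i$ chooses a pair with margin at least $p_i$. Hence $\OPT_T\ge\sum_if_ip_i\ge\beta^2Ng$. The two claims follow from $B\to\infty$ and $B=2$.
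\end{proof}

\begin{lemma}\label{lem:code}
For $2\le T\le\infty$ and every $N$, the assumptions of Lemma~\ref{lem:build} can be met with $Ng\ge\gamma_T(N)/(16e)$.
\end{lemma}
\begin{proof}
Let $d=\min\{T,\lfloor\log_2(2N)\rfloor\}$ and $r=dN^{-1/d}/(2e)$. An $\ell_1$-ball of radius $r$ in $\mathbb R^d$ has volume $(2r)^d/d!<1/N$. So, starting from $z_0=0$, we can greedily choose $z_1,\ldots,z_N\in[0,1]^d$ such that any two of the $N+1$ points have $\ell_1$-distance at least $r$. Number them by nondecreasing coordinate sum. Then
\[
\sum_{s=1}^d(z_{i,s}-z_{k,s})^+\ge r/2\qquad(0\le k<i).
\]

For $i\ge1$, put $x_{i,s}=(s-1+z_{i,s})/d$. Let $S_i$ use each of $x_{i,1},\ldots,x_{i,d}$ with frequency $\lambda$, and use the zero action otherwise. Here $\lambda=\lfloor T/d\rfloor/T$ for finite $T$ and $\lambda=1/d$ for $T=\infty$, so $\lambda\ge1/(2d)$. The means are nondecreasing. Let $h_i$ have slope $1$ on the intervals $[(s-1)/d,x_{i,s}]$ and slope $0$ elsewhere. For $1\le k<i$,
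\[
h_i(x_{i,s})-h_i(x_{k,s})=(z_{i,s}-z_{k,s})^+/d.
\]
For $k=0$ we use $h_i(x_{i,s})\ge z_{i,s}/d$. Thus we may take $g=\lambda r/(2d)\ge N^{-1/d}/(8ed)$.

If $d=T$, then $Ng\ge\gamma_T(N)/(8e)$. Otherwise $d>\log_2N$, so $Ng\ge N/(16ed)\ge\gamma_T(N)/(16e)$.
\end{proof}

For $T\ge2$ we have $\gamma_T(N)\ge\sqrt N/\log_2(2N)\ge1/2$, which absorbs the additive $1$ in Lemma~\ref{lem:embed}. Lemmas~\ref{lem:embed}--\ref{lem:code} therefore give the following theorem.

\begin{theorem}\label{thm:main}
For all $2\le T\le\infty$ and all $N,n\ge1$,
\[
\Gamma_T(N)=\Theta\bigl(\gamma_T(N)\bigr)\qquad\text{and}\qquad G_T(n)=\Theta\bigl(\gamma_T(1+\lfloor\log_2n\rfloor)\bigr),
\]
with absolute constants.
\end{theorem}

For example, repeating the contract of \cite{xiao} is an $O(\sqrt{\log n})$-approximation for the two-period problem under increasing differences, and this analysis is tight. Also, $\Gamma_T(N)$ is within a constant factor of $\Gamma_\infty(N)$ exactly when $T=\Omega(\log N)$.

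The upper bounds fail for arbitrary costs. Suppose that one productive action has surplus $1/i$ for agent $i$. Suppose also that each agent has a private action, with surplus $0$ for her and $-T$ for the others. Then $\OPT_1=1$. Assign to agent $i$ her private action once and the productive action $T-1$ times, with margin $(1-1/T)/i$. This family is feasible, so two periods already give a ratio of at least $\frac12\ln n$.

\section{Two Periods}
For $T=2$, the first inequality of Lemma~\ref{lem:embed} is tight up to an additive constant, and we can find the leading coefficient. We need a bound for packing triangles of unequal sizes. Inequalities and positive parts of vectors are taken coordinatewise.

\begin{lemma}\label{lem:stairs}
Let $z_1,\ldots,z_L\in[0,1]^2$ and $0\le s_i\le\min\{z_{i,1},z_{i,2}\}$. If $\|(z_i-z_k)^+\|_1\ge s_i$ for all $k<i$, then $\sum_is_i\le\sqrt{4L/3}$.
\end{lemma}
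\begin{proof}
We may discard the points with $s_i=0$. Let $V_i$ be the set of $w\in(0,\infty)^2$ such that $w\le z_k$ holds for no $k\le i$. The sets $R_i=V_{i-1}\setminus V_i$ are disjoint subsets of the unit square. Each $R_i$ contains the triangle
\[
\{w\le z_i:\|z_i-w\|_1<s_i\}.
\]
Indeed, such a point $w$ has positive coordinates, and $w\le z_k$ with $k<i$ would give $\|(z_i-z_k)^+\|_1<s_i$.

We maintain a finite list of \emph{corners} $c$ such that $V_i$ is the union of the open quadrants $\{w>c\}$. For $V_0$, the only corner is the origin. Let $\kappa_i$ be the number of corners of $V_{i-1}$ with $c<z_i$. Then $R_i$ is the union of the $\kappa_i$ rectangles $\{c<w\le z_i\}$, and in particular $\kappa_i\ge1$. To obtain a list for $V_i$, replace these corners by the two points $(\min c_1,z_{i,2})$ and $(z_{i,1},\min c_2)$, where the minima are over the replaced corners. The list starts with one corner and is never empty, so
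\begin{equation}\label{eq:corners}
\sum_i\kappa_i\le2L.
\end{equation}

Now view $R_i$ in the coordinates $z_i-w$. Over $[0,s_i)$, its height is a step function with at most $\kappa_i$ steps. On a step $[a,a+b)$ the height is at least $s_i-a$, so the area over this step exceeds that of the triangle by at least $b^2/2$. The widths $b$ add up to $s_i$. Hence $R_i$ has area at least $\frac12s_i^2(1+1/\kappa_i)$. The areas add up to at most $1$, so the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_is_i\Bigr)^2\le\sum_is_i^2\Bigl(1+\frac1{\kappa_i}\Bigr)\cdot\sum_i\frac{\kappa_i}{\kappa_i+1}\le2\cdot\frac{2L}3.
\]
The last step uses \eqref{eq:corners} and the fact that $\kappa/(\kappa+1)$ is increasing and concave.
\end{proof}

\begin{theorem}\label{thm:two}
For every $N\ge1$,
\[
\sqrt{N/6}-1\le\Gamma_2(N)\le\sqrt{N/6}+3/2.
\]
\end{theorem}
\begin{proof}
For the upper bound, it suffices by Lemma~\ref{lem:embed} to bound $P_2(N)$. Write a sequence in $\mathcal M_2$ as $y_i=(a_i,b_i)$ with $0\le a_i\le b_i\le1$. Then
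\[
2g_i=\min_{0\le k<i}\bigl[(a_i-a_k)^++(b_i-b_k)^+\bigr].
\]
Let $s_i=\min\{2g_i,a_i,b_i-a_i\}$. Choose first the index $k<i$ with the largest $b_k$, and then the one with the largest $a_k$. Since $0\le a_k\le b_k$, we get
\[
2g_i\le a_i+\bigl(b_i-\max_{k<i}b_k\bigr)^+\qquad\text{and}\qquad 2g_i\le b_i-a_i+2\bigl(a_i-\max_{k<i}a_k\bigr)^+.
\]
The two positive parts are increments of running maxima, so each has sum at most $1$. Thus $\sum_i(2g_i-s_i)\le3$.

Consider the $2N$ points $(a_1,b_1),(b_1,a_1),(a_2,b_2),(b_2,a_2),\ldots$, and give both points of index $i$ the size $s_i$. The second of them satisfies the condition of Lemma~\ref{lem:stairs} with respect to the first, because $s_i\le b_i-a_i$. Both satisfy it with respect to the points of index $k<i$, because the convexity of $x^+$ gives
\[
(a_i-b_k)^++(b_i-a_k)^+\ge(a_i-a_k)^++(b_i-b_k)^+\ge s_i.
\]
So $2\sum_is_i\le\sqrt{8N/3}$, and $\sum_ig_i\le\frac12\bigl(3+\sqrt{2N/3}\bigr)=\sqrt{N/6}+3/2$.

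For the lower bound, we may assume $N\ge3$. Let $q$ be the largest integer with $3\binom q2\le N$, and let $m=3q+1$. There are $3\binom q2$ pairs of integers $(a,b)$ with
\[
2\le a<b\le m\qquad\text{and}\qquad a\equiv b\pmod3.
\]
List them by nondecreasing $a+b$. Fix a pair $(a,b)$, and let $A(x)$ be the length of $[0,x]\cap([a-2,a]\cup[b-2,b])$. We attach to this pair the schedule $(a/m,b/m)$ and the function $h(x)=A(mx)/m$.

We have $A(a)+A(b)=6$. We claim that $A(a')+A(b')\le4$ for every earlier pair $(a',b')$. Otherwise there are two cases.
\begin{enumerate}
\item $A(b')=4$ and $A(a')\ge1$. Then $b'\ge b$ and $a'\ge a-1$.
\item $A(b')=3$ and $A(a')\ge2$. Then $b'=b-1$ and $a'\ge a$.
\end{enumerate}
Since $a'+b'\le a+b$, the nonzero vector $(a'-a,b'-b)$ must be $(-1,0)$, $(-1,1)$, $(0,-1)$ or $(1,-1)$. None of these has coordinates that are congruent modulo $3$, which proves the claim.

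The zero schedule has $h(S_0)=0$, so Lemma~\ref{lem:build} applies with $g=(6-4)/(2m)=1/m$. It gives
\[
\Gamma_2(N)\ge\frac{3q(q-1)}{2(3q+1)}\ge\frac q2-\frac23.
\]
Finally, $N<3\binom{q+1}2$ implies $\sqrt{N/6}<q/2+1/4$.
\end{proof}

We do not determine the leading coefficient of $\Gamma_T$ for $T\ge3$, or that of $G_T$ for any $T\ge2$.

\section{Real Number Actions}
In the second model of \cite{xiao}, an agent of type $i$ produces a reward $x\in[0,1]$ at a cost $c_i(x)\ge0$, where $c_i(0)=0$. The costs need not be continuous. Here $v_i(x)=x-c_i(x)$, and increasing differences means that $v_i-v_k$ is nondecreasing on $[0,1]$ for $k<i$. We define $\OPT_T$ as the supremum of $\sum_if_ip_i$ over feasible families.

In this model it is natural to pay for the total sales of a quarter without looking at the single months. We call a contract \emph{aggregate} if its payment depends only on the total reward of the schedule. If all costs are convex, aggregate contracts gain nothing: by Jensen's inequality, a constant schedule is the cheapest way to reach any total, so the agents face a one-period problem. Without convexity, they have the same worst-case gain as general contracts.

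\begin{theorem}\label{thm:real}
Let $T\ge2$ be finite. With real number actions and increasing differences, the supremum of $\OPT_T/\OPT_1$ is $\Gamma_T(N)$ for at most $N$ types and $G_T(n)$ for at most $n$ agents. Both values stay the same if only aggregate $T$-period contracts are allowed.
\end{theorem}
\begin{proof}
A feasible family uses finitely many actions. Restricting the instance to these and the zero action preserves increasing differences and does not raise $\OPT_1$. This proves the upper bounds.

For the lower bounds we use step costs, as in the reduction of \cite{xiao}, with steps chosen so that the total reveals the schedule. Take a discrete instance with surpluses $v_i(j)$. Put $\rho_0=0$ and $\rho_j=(T+1)^{j-m}$ for $1\le j\le m$. Fix $\varepsilon>0$ with $\varepsilon T\max_{i,j}|v_i(j)|<\rho_1$, and define
\[
c_i(x)=\rho_j-\varepsilon v_i(j)\qquad\text{for }\rho_{j-1}<x\le\rho_j.
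\]
These costs are positive and obey increasing differences. In a feasible one-period family, rounding an action $x$ up to $\rho_j$ and raising its margin by $\rho_j-x$ changes nobody's utility. So the new value of $\OPT_1$ is $\varepsilon$ times the old one.

Let $(S_i,p_i)$ be an optimal family of the discrete instance with all $p_i\ge0$. By the uniqueness of expansions in base $T+1$, two discrete schedules either agree up to order or have totals that differ by at least $\rho_1$. Pay $\rho(S_i)-\varepsilon p_i$ per period when the average reward is $\rho(S_i)$, and pay nothing otherwise.

Suppose that an agent reaches the average $\rho(S_i)$, and round each of her actions up to the end of its step. If this does not raise the total, then her schedule is $S_i$ up to order. Otherwise the total rises by at least $\rho_1$. By the choice of $\varepsilon$, her average cost then exceeds $\rho(S_i)$, and her utility is negative. An unpaid nonzero schedule also has negative utility. So the agents choose among $S_0,\ldots,S_N$ as in the discrete instance, and this aggregate contract earns at least $\varepsilon$ times the discrete value of $\OPT_T$.
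\end{proof}

\end{document}
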